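# A Short Proof that DeLeTe Learns the Canonical Residual Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DeLeTe algorithm of Denis, Lemay and Terlutte is designed to recover the canonical Residual Finite State Automaton (RFSA) of a regular language from a characteristic sample. We give a short, self-contained proof of its correctness. The main step is an exact description of the words it marks: those whose residual is not a union of residuals of smaller words. The published statement needs a small correction, since the algorithm can leave some states non terminal although they are terminal in the canonical RFSA. We determine the output exactly under the original hypotheses, and obtain the canonical RFSA by adding either one clause to the definition of the sample or one instruction to the algorithm.

**Key words:** regular inference, residual automata, characteristic samples.

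## 1 Introduction

A regular language can be identified from any sample that includes a suitable finite set of examples [Gol78], and the RPNI algorithm [OG92] recovers its minimal deterministic automaton in this way. Denis, Lemay and Terlutte [DLT00] proposed a target that may be exponentially smaller, the canonical RFSA. Their main theorem states that their algorithm DeLeTe returns this automaton on every characteristic sample. The argument is outlined in [DLT00], which refers for details to a report [DLT00a] that we have not been able to consult. We know of no other proof. Later work concerns different learners, such as DeLeTe2 [DLT04] and algorithms based on observation tables [BHKL09, Kas10], or describes RFSA by quasiorders [GGV20].

Our proof starts from a notion that involves no sample. Call a word *new* if its residual is not a union of residuals of smaller words. New words are the Boolean analogue of the prefix-closed bases used in Schützenberger's reduction of weighted automata [Sch61, BR11]. We show that DeLeTe marks exactly the new words, and everything needed about the marked words then follows from this definition. For the remaining phases we keep two ideas from the outline in [DLT00]: added transitions respect inclusions of residuals, and they include the canonical transitions.

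The theorem is not quite true as printed. For the language $\{\varepsilon,a\}$, there is a characteristic sample on which the output has one terminal state too few. We prove that this is the only kind of error. With the original algorithm and hypotheses, the states, initial states, transitions and recognized language are always the right ones, and one more instruction restores the terminal states.

Notation is fixed in Sect. 2, and new words are introduced in Sect. 3. We recall characteristic samples in Sect. 4.1 and the algorithm in Sect. 4.2. The counterexample is in Sect. 4.3 and the theorem is proved in Sect. 4.4. We compare the two arguments in Sect. 5.

## 2 Preliminaries

### 2.1 Languages and Automata

Words over the finite alphabet $\Sigma$ are ordered by length, then lexicographically. This is a well-order with least element $\varepsilon$, and $s<u$ implies $sx<ux$ for every letter $x$. The set of prefixes of the words of $X$ is written $\mathit{pref}(X)$.

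Throughout, $L$ is a nonempty regular language. The *residual* of a word $u$ is
$$R_u=\{w\in\Sigma^*\mid uw\in L\}.$$
There are finitely many residuals, and this is the only result we use without proof. Let $PC$ be the set containing, for each nonempty residual, the least word having that residual. The words of $PC$ thus name the states of the minimal trimmed deterministic automaton of $L$.

Automata are nondeterministic and may have several initial states. An automaton *contains* another if it has all of its states, initial states, terminal states and transitions.

### 2.2 Learning Languages

A *sample* $S$ of $L$ consists of finite sets $S^+\subseteq L$ and $S^-\subseteq\Sigma^*\setminus L$. As in [DLT00], we write $m\prec u$ when there is no $w$ with $mw\in S^+$ and $uw\in S^-$.

A set of words $X$ *explains* $u$ if, for every $w$ with $uw\in S^+$, some $e\in X$ satisfies $e\prec u$ and $ew\notin S^-$. In the notation of [DLT00], this reads $u=\oplus\{e\in X\mid e\prec u\}$.

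## 3 RFSA

A residual is *prime* if it is not the union of the residuals strictly contained in it. Empty unions are allowed, so prime residuals are nonempty. Let $P$ be the set of words of $PC$ with a prime residual. We use these words to name the states of the canonical RFSA [DLT00, DLT02].

**Definition 1.** The *canonical RFSA* $C$ of $L$ has state set $P$. A state $p$ is initial if $R_p\subseteq L$ and terminal if $p\in L$. There is a transition $p\xrightarrow{x}p'$ if $R_{p'}\subseteq R_{px}$.

**Definition 2.** A set of words $X$ *generates* $u$ if $R_u$ is a union of residuals of words of $X$. A word $u$ is *new* if the words smaller than $u$ do not generate it. The set of new words is written $N$.

*Example 1.* For $L=\Sigma^*0\Sigma$ with $\Sigma=\{0,1\}$ and $0<1$, we have $N=\{\varepsilon,0,00,01\}$ and $P=\{\varepsilon,0,01\}$. The word $00$ is new because it is the first word whose residual contains $\varepsilon$. It is not in $P$ because $R_{00}=R_0\cup R_{01}$.

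**Lemma 1.**

- (a) *Every word $u$ is generated by the new words $m\le u$.*
- (b) *$N$ contains $\varepsilon$ and is prefix-closed, and $P\subseteq N\subseteq PC$.*
- (c) *If $w\in R_u$, there is $p\in P$ such that $w\in R_p\subseteq R_u$ and $w$ lies in no residual strictly contained in $R_p$. In particular, $P$ generates every word.*

*Proof.* (a) Either $u$ is new, or it is generated by smaller words, to which induction applies.

(b) The word $\varepsilon$ is new since $L\neq\emptyset$. If $R_u=\bigcup_i R_{s_i}$ with all $s_i<u$, then $R_{ux}=\bigcup_i R_{s_ix}$ with all $s_ix<ux$. So $N$ is prefix-closed. The residual of a new word is nonempty and differs from those of smaller words, so $N\subseteq PC$. If a word of $PC$ is generated by smaller words, its residual is a union of strictly smaller residuals, so $P\subseteq N$.

(c) Among the residuals $R$ with $w\in R\subseteq R_u$, take one that is minimal for inclusion. No residual strictly contained in it contains $w$, so it is prime. □

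## 4 Learning the Canonical RFSA

### 4.1 Characteristic Samples

Let $K$ be the set of words of $\{\varepsilon\}\cup PC\cdot\Sigma$ with a nonempty residual. Lemma 1(b) gives $N\subseteq K$.

For $u\in K$, let $m_1<\dots<m_r$ be the words of $PC$ whose residuals are strictly contained in $R_u$. Let $k\in\{0,\dots,r\}$ be the largest index such that
$$R_{m_1}\cup\dots\cup R_{m_k}\neq R_u, \tag{1}$$
and let $v_u$ be the least word of $R_u$ outside this union. This is the word $v_q$ that [DLT00] attaches to the state $q$ reached by $u$. The prime and composed cases of their definition are $k=r$ and $k<r$.

**Definition 3.** A sample $S$ of $L$ is *characteristic* if, for all $m\in PC$ and $u\in K$:

- (C1) $m\in\mathit{pref}(S^+)$;
- (C2) if $u\ne\varepsilon$, then $m\prec u$ implies $R_m\subseteq R_u$, and $u\prec m$ implies $R_u\subseteq R_m$;
- (C3) $uv_u\in S^+$, and $mv_u\in S^-$ whenever $R_m\subseteq R_u\setminus\{v_u\}$.

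These are Definitions 4 and 5 of [DLT00], written with words in place of states. From now on $S$ is characteristic. By (C3), $K\subseteq\mathit{pref}(S^+)$.

**Lemma 2.** *Let $u\in K$, $m\in N$ and $X\subseteq N$.*

- (a) *$m\prec u$ if and only if $R_m\subseteq R_u$.*
- (b) *If $X$ generates $u$, then $X$ explains $u$.*
- (c) *If $X$ explains $u$, then for some $e\in X$ the words $s\le e$ generate $u$. If moreover $u\in P$, then $u\in X$.*

*Proof.* The "if" part of (a), and then (b), hold because the examples are correctly labelled. The "only if" part of (a) is (C2) when $u\neq\varepsilon$, and is trivial when $u=m=\varepsilon$. When $u=\varepsilon\ne m$, apply the second implication of (C2) to $\varepsilon\in PC$ and $m\in K$.

(c) Since $uv_u\in S^+$, some $e\in X$ satisfies $e\prec u$ and $ev_u\notin S^-$. By (a) and (C3), $v_u\in R_e\subseteq R_u$. If $R_e=R_u$, then $\{e\}$ generates $u$, and $u\in P$ forces $u=e$ since both are in $PC$. Otherwise $e=m_j$ with $j>k$, in the notation of (1). Then $R_u=R_{m_1}\cup\dots\cup R_{m_j}$, so the words $s\le e$ generate $u$, and $u\notin P$. □

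### 4.2 The DeLeTe Algorithm

Here is the algorithm of [DLT00] in our notation. Within each of the last three phases, the order of the operations will not matter.

**Marking phase.** Mark $\varepsilon$. Visit the other words $u=u'x$ of $\mathit{pref}(S^+)$, where $x\in\Sigma$, in increasing order. Mark $u$ if $u'$ is marked and the words marked so far do not explain $u$.

**Saturation phase.** Start from the prefix tree, which has state set $\mathit{pref}(S^+)$, initial state $\varepsilon$, terminal states $S^+$ and transitions $u\xrightarrow{x}ux$.

- Make initial every marked $m$ with $m\prec\varepsilon$.
- Add $u\xrightarrow{x}m$ whenever $u$ and $m$ are marked, $ux\in\mathit{pref}(S^+)$ and $m\prec ux$.

Skip any addition that would cause a word of $S^-$ to be accepted.

**Cleaning phase.** Delete each unmarked state. Skip any deletion that would cause a word of $S^+$ to be rejected.

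**Reduction phase.** Visit each remaining state $u$, and delete it if the other current states explain $u$. Again, skip any deletion that would cause a word of $S^+$ to be rejected.

**Output.** The resulting automaton.

### 4.3 Example

Let $\Sigma=\{a\}$ and $L=\{\varepsilon,a\}$. The nonempty residuals are $R_\varepsilon=\{\varepsilon,a\}$ and $R_a=\{\varepsilon\}$. Thus $P=PC=K=\{\varepsilon,a\}$, $v_\varepsilon=a$ and $v_a=\varepsilon$. Take
$$S^+=\{a\},\qquad S^-=\{aa\}.$$
Condition (C1) is clear. Condition (C2) only requires $\varepsilon\not\prec a$, which the suffix $a$ shows. Condition (C3) only requires $a\in S^+$ and $aa\in S^-$. So $S$ is characteristic.

The canonical RFSA has two terminal states. The output of DeLeTe has at most one, since its terminal states belong to $S^+$. Hence Theorem 1 of [DLT00] needs a correction concerning terminal states.

### 4.4 Results

**Lemma 3.** *The marked words are exactly the new words.*

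*Proof.* The word $\varepsilon$ is both marked and new. Let $u=u'x$, and assume the claim for smaller words. If $u'$ is not new, or if $R_u=\emptyset$, then $u$ is neither new nor marked. Otherwise $u\in K$, and the algorithm tests whether $X=\{m\in N\mid m<u\}$ explains $u$. If $u$ is not new, the answer is yes, by Lemmas 1(a) and 2(b). If the answer is yes, $u$ is not new, by Lemma 2(c). □

Let $C_S$ be the automaton $C$ with its set of terminal states reduced to $P\cap S^+$. Call an automaton whose states are words *sound* if

- $R_u\subseteq L$ for each initial state $u$;
- $R_{u'}\subseteq R_{ux}$ for each transition $u\xrightarrow{x}u'$;
- each terminal state belongs to $L$.

By Definition 1, $C$ is the largest sound automaton with state set $P$.

**Lemma 4.** *A sound automaton accepts only words of $L$, and $C_S$ accepts every word of $L$.*

*Proof.* Let $w=x_1\cdots x_n$ and put $w_i=x_{i+1}\cdots x_n$, so that $w_0=w$ and $w_n=\varepsilon$. If $u_0,\dots,u_n$ is an accepting path for $w$ in a sound automaton, backward induction gives $w_i\in R_{u_i}$. Hence $w\in R_{u_0}\subseteq L$.

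If $w\in L$, use Lemma 1(c) to choose successively $p_0,\dots,p_n\in P$ with
$$w_0\in R_{p_0}\subseteq L,\qquad w_i\in R_{p_i}\subseteq R_{p_{i-1}x_i}\quad(1\le i\le n).$$
This is a path of $C_S$ reading $w$ from an initial state. By the last choice, $\varepsilon$ lies in $R_{p_n}$ and in no strictly smaller residual. So $v_{p_n}=\varepsilon$, and (C3) gives $p_n\in S^+$. The path is therefore accepting. □

**Theorem 1.** *On every characteristic sample $S$ of $L$, DeLeTe returns $C_S$. This automaton recognizes $L$ and has the states, initial states and transitions of the canonical RFSA. Moreover:*

- (i) *it is the canonical RFSA if and only if $P\cap L\subseteq S^+$;*
- (ii) *in every case, it becomes the canonical RFSA when each state that it accepts as a word is made terminal.*

*Proof.* By Lemma 3 the set of marked words is $N$, which contains $P$.

*Saturation.* The prefix tree is sound, and by Lemma 2(a) every proposed addition preserves soundness. By Lemma 4, no addition is skipped. If $p\xrightarrow{x}p'$ is a transition of $C$, then $R_{px}\supseteq R_{p'}\ne\emptyset$, so $px\in K\subseteq\mathit{pref}(S^+)$ and $p'\prec px$. This transition is therefore added. Likewise, each initial state $p$ of $C$ satisfies $p\prec\varepsilon$ and is made initial. The phase ends with a sound automaton containing $C_S$.

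*Cleaning.* Deleting a state outside $P$ from a sound automaton containing $C_S$ preserves both properties. By Lemma 4 the language remains $L$, so such a deletion is never skipped. Cleaning thus leaves the state set $N$.

*Reduction.* Suppose the current state set $Q$ satisfies $P\subseteq Q\subseteq N$ when $u$ is visited. If $u\in P$, then $Q\setminus\{u\}$ does not explain $u$, by Lemma 2(c), and $u$ stays. If $u\notin P$, then $Q\setminus\{u\}$ contains $P$, so it explains $u$ by Lemmas 1(c) and 2(b), and $u$ is deleted. Exactly the states of $P$ survive.

The output is sound, contains $C_S$, and has state set $P$ and terminal states $P\cap S^+$. It is therefore $C_S$, which recognizes $L$ by Lemma 4. Statements (i) and (ii) follow because the terminal states of $C$ are $P\cap L$. □

## 5 Remarks and Conclusion

Theorem 1 yields the conclusion of [DLT00] in two ways. Statement (ii) keeps the original samples and adds one instruction, which needs no knowledge of $L$. Statement (i) keeps the original algorithm and adds the weakest possible clause to the samples. A clause of this kind is standard for RPNI [OG92].

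The argument of [DLT00] first proves that $\oplus$ decides equality with a union for suitably downward-closed families (their Lemma 2). It then establishes two properties of the marked words by a simultaneous induction (their Lemma 3), and determines the residuals of the saturated automaton at all marked words, prime and composed (their Lemma 4). It also relies on a separate study of the canonical RFSA. Here the identity of Lemma 3 replaces the first two steps, and the single witness argument of Lemma 2(c) serves for both marking and reduction. Lemma 4 settles all the consistency tests, so we need neither the residuals of an intermediate automaton nor any prior result on RFSA.

The proof also uses fewer examples than Definition 3 asks for. It never uses (C1), and it uses (C2) and (C3) only for $m\in N$ and $u\in K\cap(\{\varepsilon\}\cup N\Sigma)$. Theorem 1 therefore holds for every sample of $L$ that includes a certain set of $O(|\Sigma|\,|N|^2)$ examples. This bounds their number only: as observed in [DLT00], the words $v_u$ need not have polynomial length.
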